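# Approximating Lipschitz inequality systems within probability functions: an exact criterion for subgradient consistency and rates for random cutting planes

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the inequality inside a probability function is approximated, one would like the subgradients of the resulting probability functions to be consistent with those of the nominal one. A recent theorem of van Ackooij, Morales-Poblete, Pérez-Aros and Villacís gives this for monotone approximations by finite maxima of smooth functions that are convex in the random vector, provided that an integral formula is assumed. We treat locally Lipschitz data and continuous densities, under a qualification condition on the zero set of the constraint and a control of the tails. We identify, as a set-valued surface integral, the closure of the set of all subgradient limits that consistent approximations of the constraint can produce. Consistency is therefore always inherited if and only if this integral is the Clarke subdifferential of the probability function. We prove this equality when the constraint, or its negative, is regular almost everywhere on its zero set. We then study $k$ random cutting planes of a $C^3$ constraint with positive definite Hessian, with $n$ decision variables and $m$ random variables. For smooth densities and bounded sections having the origin as a Slater point, the gradient has bias $O(k^{-2/(n+m)})$ and integrated variance of exact order $k^{-(m+1)/(n+m)}$. For $m\ge3$, gradients thus converge at least as fast as values.

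**Keywords:** Stochastic programming, Probability functions, Gradient consistency, Nonsmooth analysis, Cutting planes

**MSC Classification:** 90C15, 49J52, 49J53, 60D05

## 1 Introduction

A chance constraint $\varphi(x)\ge p$ asks that a decision $x\in\mathbb R^n$ satisfy a random inequality with probability at least $p$. Here

$$\varphi(x):=\mathbb P(g(x,\xi)\le0),$$

where $g:\mathbb R^n\times\mathbb R^m\to\mathbb R$ and $\xi$ is a random vector with a continuous density $f$. If $g$ is nonsmooth or expensive, it may be replaced by simpler functions $g_k$, which leads to

$$\varphi_k(x):=\mathbb P(g_k(x,\xi)\le0).$$

Solvers rely on first-order information. It is thus important to know whether subgradients of $\varphi_k$ approach those of $\varphi$, and how quickly.

For smooth data, gradients of $\varphi$ have long been expressed as surface integrals [1, 2]. For nonsmooth data that are convex in the random vector, the spherical radial decomposition yields upper estimates of the Clarke subdifferential [3]. Exact formulæ were obtained through Clarke regularity in the Gaussian case, for jointly convex constraints [4] and for compact suprema of smooth functions convex in the random vector [5]. A formula for parabolic state constraints under elliptical laws is given in [6]. These last works allow infinite-dimensional decisions, which we do not consider.

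Approximation inside the probability was studied for Moreau envelopes in [7], and in general by van Ackooij, Morales-Poblete, Pérez-Aros and Villacís [8]. Their main result [8, Theorem 12] is the closest to ours. It proves subgradient consistency of $\varphi_k$ at a point $\bar x$ with $g(\bar x,0)<0$. The $g_k$ must be finite maxima of $C^1$ functions convex in the random vector, satisfy a uniform growth condition, increase to $g$ and be subgradient consistent. The function $g$ must be lower regular. Finally, an exact integral formula for the subdifferential of $\varphi$ is assumed [8, Definition 5]. No rate is given.

We improve this theorem in three ways.

- Theorem 4 dispenses with convexity, monotonicity, the finite maximum structure and the assumed formula. It needs regularity only almost everywhere on the zero set of $g(\bar x,\cdot)$, and its conclusion then holds without a convex hull. Its qualification and tail conditions follow from the hypotheses of [8].
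- Theorem 7 is a converse. Under the same qualification and tail conditions, and with no regularity, it gives a necessary and sufficient condition for all consistent approximations of $g$ to yield consistent approximations of $\varphi$. It also shows that the qualification condition cannot be dropped where $f$ is positive.
- Theorem 9 quantifies consistency for randomly sampled cutting planes, the scheme tested in [8], when the data are smooth and $g$ has positive definite Hessian. For $m\ge2$, the gradients of $\varphi_k$ converge at a strictly better rate than those of $g_k$.

Section 2 collects notation and describes the zero sets and the tails. Section 3 proves consistency, and Section 4 proves the converse. Section 5 is devoted to cutting planes.

## 2 Notation, background, admissible approximations

### 2.1 Tools from variational analysis

We put $d=n+m$ and write $w=(x,z)\in\mathbb R^d$. The closed unit ball is $\mathbb B$, and $\mathbb B_r(w)=w+r\mathbb B$. For a set $S$, $\sigma_S$ is its support function and $\|S\|=\sup_{s\in S}\|s\|$. The $(m-1)$-dimensional Hausdorff measure is $\mathcal H$, written $dv$ on $\mathbb S^{m-1}$. Zero-dimensional measures are counting measures. The letters $c,C$ denote positive constants that may change from line to line.

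The Clarke subdifferential of a locally Lipschitz function $\psi$ is $\overline\partial\psi$. We use its upper semicontinuity, the sum rule and the mean value theorem [9, Chapter 2]. We also use the *gradient formula* [9, Theorem 2.5.1]: $\overline\partial\psi(x)$ is the convex hull of the limits of $\nabla\psi(x_j)$, where $x_j\to x$ avoids any prescribed null set. The function $\psi$ is *lower regular* at $x$ if its regular and basic subdifferentials agree there. In that case its directional derivative is $\psi'(x;\cdot)=\sigma_{\overline\partial\psi(x)}$.

Throughout, $g$ is locally Lipschitz and $\bar x$ is fixed. A property holds *eventually* if it holds for all large $k$ on a neighbourhood of $\bar x$ independent of $k$. We set

$$\Sigma:=\{z:g(\bar x,z)=0\},\qquad \mathcal L:=\limsup_{x\to\bar x,\ k\to\infty}\overline\partial\varphi_k(x).$$

The outer limit consists of all cluster points of subgradients. The sequence $(\varphi_k)$ is *subgradient consistent* at $\bar x$ if it is eventually uniformly Lipschitz and $\operatorname{co}\mathcal L=\overline\partial\varphi(\bar x)$. Using basic subgradients in $\mathcal L$ gives the same notion [8, Proposition 2].

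### 2.2 Admissible approximations and their zero sets

**Definition 1.** *A sequence of locally Lipschitz functions $g_k$ is admissible if $g_k\to g$ uniformly on compact sets and, for every $z\in\Sigma$ and $\epsilon>0$,*

$$\overline\partial g_k(w)\subseteq\overline\partial g(\bar x,z)+\epsilon\mathbb B$$

*for all large $k$ and all $w$ in a fixed neighbourhood of $(\bar x,z)$.*

The inclusion holds whenever the $g_k$ are locally uniformly Lipschitz and subgradient consistent. We write $g_\infty=g$ and $\varphi_\infty=\varphi$. Our qualification condition is

$$z^*\ne0\quad\text{for all }z\in\Sigma\text{ and }(x^*,z^*)\in\overline\partial g(\bar x,z).\tag{Q}$$

For $t^*>0$, put $\pi(x^*,y^*,t^*):=-(x^*,y^*)/t^*$. This map sends segments to segments, so it preserves convexity.

**Lemma 1.** *Let (Q) hold, let $(g_k)$ be admissible and let $z_0\in\Sigma$. There are a unit vector $e$, coordinates $z=z_0+y+te$ with $y\perp e$, an open cylinder $Z=Y\times(-t_0,t_0)$ around $z_0$ and an open ball $U$ around $\bar x$ such that, for all large $k\le\infty$:*

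*a) the subgradients $(x^*,y^*,t^*)$ of $g_k$ on $U\times Z$ are uniformly bounded and satisfy $t^*\ge c$;*

*b) on $U\times Z$, $g_k$ has the sign of $t-h_k(x,y)$, where the functions $h_k:U\times Y\to(-t_0,t_0)$ are uniformly Lipschitz and converge uniformly to $h:=h_\infty$;*

*c) $\overline\partial h_k(x,y)\subseteq\pi\big(\overline\partial g_k(x,y,h_k(x,y))\big)$.*

*Proof.* The $z$-projection of $\overline\partial g(\bar x,z_0)$ is compact and convex, and it misses $0$. Separation and admissibility give $e$ and a). Thus the $g_k$ are uniformly Lipschitz and increase in $t$ at rate at least $c$. After shrinking $U$ and $Y$, we have $\pm g_k(x,y,\pm t_0)>0$ for large $k$. This gives b), with $|h_k-h|\le c^{-1}\sup_{U\times Z}|g_k-g|$.

Let $h_k$ be differentiable at $(x,y)$ and fix a direction $u$. Apply the mean value theorem between the zeros of $g_k$ above $(x,y)$ and $(x,y)+su$, and let $s\downarrow0$. We obtain $w^*\in\overline\partial g_k(x,y,h_k(x,y))$ orthogonal to $(u,\langle\nabla h_k,u\rangle)$, that is, $\langle\nabla h_k,u\rangle=\langle\pi(w^*),u\rangle$. As $u$ is arbitrary, $\nabla h_k(x,y)$ lies in the compact convex set on the right of c). The gradient formula and upper semicontinuity give c). □

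We call $Z$ a *chart*. Under (Q), $\Sigma$ is a Lipschitz hypersurface. At $\mathcal H$-almost every point it has a unit normal $\nu$ pointing towards $\{g(\bar x,\cdot)>0\}$. We define

$$A(z):=\Big\{-\frac{x^*}{\|z^*\|}\ :\ (x^*,z^*)\in\overline\partial g(\bar x,z),\ \ z^*=\|z^*\|\,\nu(z)\Big\}.\tag{1}$$

In a chart, write $z(y)=(y,h(\bar x,y))$, $b(y)=\nabla_yh(\bar x,y)$ and $\Pi(y)=\pi(\overline\partial g(\bar x,z(y)))$. Then $\nu$ is a positive multiple of $(-b,1)$, and

$$dy=\langle\nu,e\rangle\,d\mathcal H,\qquad A(z(y))=\langle\nu,e\rangle\,\{a:(a,b(y))\in\Pi(y)\}.\tag{2}$$

Hence $A$ is measurable and locally bounded, with compact convex values. These values are nonempty. Indeed, $\langle b(y),u'\rangle\le\sigma_{\overline\partial h(\bar x,y)}(0,u')$ for all $u'$, so $b(y)$ belongs to the $y$-projection of $\overline\partial h(\bar x,y)\subseteq\Pi(y)$.

For a bounded continuous weight $\alpha\ge0$, put

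$$\varphi_k[\alpha](x):=\int_{\{g_k(x,\cdot)\le0\}}\alpha f\,dz,\qquad J[\alpha]:=\int_\Sigma\alpha fA\,d\mathcal H,\qquad J:=J[1].$$

If $\alpha f\|A\|$ is integrable, the set-valued integral $J[\alpha]$ is nonempty, compact and convex, with support function $\int_\Sigma\alpha f\sigma_A\,d\mathcal H$ [10, Section 8.6].

### 2.3 Controlling the tails

Let $\kappa_R(z):=\min\{1,(\|z\|-R)_+\}$.

**Definition 2.** *The sequence $(g_k)$ is tight if there are positive numbers $\epsilon_R$, tending to $0$ as $R\to\infty$, such that for each large $R$ the functions $\varphi[\kappa_R]$ and $\varphi_k[\kappa_R]$ are eventually $\epsilon_R$-Lipschitz.*

We also use the integrability condition

$$\int_\Sigma f\|A\|\,d\mathcal H<\infty.\tag{I}$$

When both hold, we enlarge $\epsilon_R$ so that it also bounds $\int_\Sigma\kappa_Rf\|A\|\,d\mathcal H$. The next result verifies these conditions in three situations. Only the second involves convexity.

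**Proposition 2.** *Let $(g_k)$ be admissible and let $U$ be an open ball around $\bar x$. Then (Q), (I) and tightness all hold in each of the following cases.*

*a) (Q) holds and, for some $R$, neither $g$ nor any $g_k$ vanishes on $U\times\{z:\|z\|\ge R,\ f(z)>0\}$.*

*b) Each $g_k(x,\cdot)$ is convex, $g(\bar x,0)<0$, and each $g_k(\cdot,z)$ is $\eta(z)$-Lipschitz on $U$, where $\eta$ is continuous and $\|z\|^mf(z)\eta(z)\to0$ as $\|z\|\to\infty$.*

*c) (Q) holds, $f$ is $C^1$ with integrable gradient, and some vector $\bar e$ satisfies $g_k(x',z-\|x-x'\|\bar e)\le g_k(x,z)$ for all $k$, $z$ and $x,x'\in U$.*

*Proof.* In case a), the tails are constant on $U$ and $f$ has bounded support on $\Sigma$.

In case b), the hypotheses pass to $g$, and eventually $g_k(x,0)\le-c$. For $z\in\Sigma$ and $(x^*,z^*)\in\overline\partial g(\bar x,z)$, convexity and the gradient formula give $\|x^*\|\le\eta(z)$ and $\langle z^*,z\rangle\ge c$. This proves (Q), and also $\|A(z)\|\le\eta(z)\langle\nu,z\rangle/c$. With $v=z/\|z\|$, we have $\langle\nu,z\rangle d\mathcal H=\|z\|^mdv$, and (I) follows.

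Let $\rho_k(x,v)=\sup\{r\ge0:g_k(x,rv)\le0\}$ and $\rho^N=\min\{\rho_k,N\}$. If $r=\rho^N(x,v)<r'=\rho^N(x',v)$, then $g_k(x,rv)=0\ge g_k(x',r'v)$. By convexity,

$$c\,(r'-r)/r\le g_k(x,r'v)\le\eta(r'v)\|x-x'\|.$$

So $\rho^N(\cdot,v)$ is Lipschitz, and $\|\nabla_x\rho^N\|\le\rho^N\eta(\rho^Nv)/c$ almost everywhere. Therefore $x\mapsto\int_0^{\rho^N}(\kappa_Rf)(rv)r^{m-1}dr$ has Lipschitz constant at most $c^{-1}\sup_{\|z\|\ge R}\|z\|^mf(z)\eta(z)$. Integrating in $v$ and letting $N\to\infty$ gives tightness.

In case c), the hypothesis again passes to $g$. Translating the sublevel sets gives

$$\varphi_k[\kappa_R](x)-\varphi_k[\kappa_R](x')\le\|x-x'\|\,\|\bar e\|\int_{\|z\|\ge R}(f+\|\nabla f\|)\,dz,$$

which proves tightness. The gradient formula gives $\|x^*\|\le\langle z^*,\bar e\rangle$ on $\overline\partial g(\bar x,z)$, so $\|A\|\le\langle\nu,\bar e\rangle$. The divergence theorem for the field $(1-\kappa_R)f\bar e$ on $\{g(\bar x,\cdot)<0\}$ bounds $\int_\Sigma(1-\kappa_R)f\|A\|\,d\mathcal H$ independently of $R$. This proves (I). □

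## 3 Generalized differentiation and consistency

### 3.1 Compactly supported weights

We first leave the tails aside. The main observation is that the slopes of the approximate zero sets converge weakly, even if they oscillate. This is why only subgradients aligned with $\nu$ appear in (1).

**Proposition 3.** *Let (Q) hold, let $(g_k)$ be admissible, and let $\alpha\ge0$ be continuous with compact support.*

*a) The functions $\varphi_k[\alpha]$ are eventually uniformly Lipschitz and converge uniformly to $\varphi[\alpha]$ near $\bar x$. For each $\epsilon>0$, eventually $\overline\partial\varphi_k[\alpha](x)\subseteq J[\alpha]+\epsilon\mathbb B$.*

*b) Suppose that $g$ is lower regular at $(\bar x,z)$ for almost every $z\in\Sigma$. Then, for almost every $z$, all its subgradients satisfy the alignment condition in (1), and*

$$\varphi[\alpha]'(\bar x;u)=\min_{x^*\in J[\alpha]}\langle x^*,u\rangle\quad\text{for all }u\in\mathbb R^n.$$

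*If the regularity is instead assumed of $-g$, the same holds with a maximum.*

*Proof.* The assertions about $\alpha$ are preserved under sums. If the support of $\alpha$ misses $\Sigma$, the functions $\varphi_k[\alpha]$ are eventually equal to one constant. By a partition of unity, we may thus assume that $\alpha$ is supported in a chart. Then

$$\varphi_k[\alpha](x)=\int_Y\int_{-t_0}^{h_k(x,y)}(\alpha f)(y,t)\,dt\,dy.\tag{3}$$

Lemma 1 b) gives the uniform Lipschitz property and the uniform convergence.

For almost every $x$, $h_k$ is differentiable at $(x,y)$ for almost every $y$. At such $x$,

$$\nabla\varphi_k[\alpha](x)=\int_Y(\alpha f)(y,h_k(x,y))\,\nabla_xh_k(x,y)\,dy.\tag{4}$$

By the gradient formula, it suffices to prove that every limit of (4), along $k_j\to\infty$ and such points $x_j\to\bar x$, lies in $J[\alpha]$.

Passing to a subsequence, $\nabla h_{k_j}(x_j,\cdot)$ converges weakly in $L^2(Y)$. Since $h_{k_j}(x_j,\cdot)\to h(\bar x,\cdot)$ uniformly, the limit has the form $(a,b)$ with $b=\nabla_yh(\bar x,\cdot)$. By Lemma 1 c) and admissibility,

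$$\operatorname{dist}\big(\nabla h_{k_j}(x_j,y),\Pi(y)\big)\to0\quad\text{for almost every }y.$$

Mazur's lemma and the convexity of $\Pi(y)$ give $(a(y),b(y))\in\Pi(y)$ almost everywhere. The first factor in (4) converges uniformly. So the limit of (4) is $\int_Y(\alpha f)(z(y))a(y)\,dy$, which belongs to $J[\alpha]$ by (2).

For b), take $y$ such that $b(y)$ exists and $g$ is lower regular at $w=(\bar x,z(y))$. Let $\lambda$ be a cluster point of the difference quotients of $h$ at $(\bar x,y)$ in a direction $(u,u')$. Since $g$ is Lipschitz and vanishes on the graph of $h$,

$$0=g'(w;(u,u',\lambda))=\max_{\overline\partial g(w)}\big(\langle x^*,u\rangle+\langle y^*,u'\rangle+t^*\lambda\big).$$

As $t^*>0$, this determines $\lambda$, and

$$h'\big((\bar x,y);(u,u')\big)=\min_{\Pi(y)}\langle\cdot,(u,u')\rangle.$$

For $u=0$, the left side is the linear function $\langle b(y),u'\rangle$. Hence every element of $\Pi(y)$ has second component $b(y)$, which is the alignment condition. Taking $u'=0$ and using dominated convergence in (3), together with (2), proves the formula. For $-g$, minima and maxima are exchanged. □

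### 3.2 Consistency of the subgradients

We can now prove the main result.

**Theorem 4.** *Let (Q) and (I) hold, and let $(g_k)$ be admissible and tight.*

*a) The function $\varphi$ is Lipschitz near $\bar x$, the $\varphi_k$ are eventually uniformly Lipschitz, and*

$$\overline\partial\varphi(\bar x)\subseteq\operatorname{co}\mathcal L\subseteq J.$$

*b) Suppose also that one of the functions $g$, $-g$ is lower regular at $(\bar x,z)$ for $\mathcal H$-almost every $z\in\Sigma$. Then*

$$\mathcal L=\overline\partial\varphi(\bar x)=J=-\int_\Sigma f(z)\Big\{\frac{x^*}{\|z^*\|}:(x^*,z^*)\in\overline\partial g(\bar x,z)\Big\}\,d\mathcal H(z).\tag{5}$$

*Moreover, each $x^*\in\overline\partial\varphi(\bar x)$ is the limit of a full sequence $x_k^*\in\overline\partial\varphi_k(x_k)$ with $x_k\to\bar x$.*

*Proof.* Fix a large $R$, and put $\psi_k=\varphi_k[1-\kappa_R]$, $\psi=\psi_\infty$ and $J_R=J[1-\kappa_R]$. Proposition 3 and tightness give the Lipschitz assertions. The Hausdorff distance between $J$ and $J_R$ is at most $\epsilon_R$. Eventually, the same is true of $\overline\partial\varphi_k(x)$ and $\overline\partial\psi_k(x)$, including for $k=\infty$. We proceed in three claims.

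**Claim 1:** $\operatorname{co}\mathcal L\subseteq J$.

Proposition 3 a) gives $\mathcal L\subseteq J+2\epsilon_R\mathbb B$. Let $R\to\infty$, and recall that $J$ is closed and convex.

**Claim 2:** $\overline\partial\varphi(\bar x)\subseteq\operatorname{co}\mathcal L$.

By boundedness, $\mathcal L$ is compact and eventually $\overline\partial\varphi_k(x)\subseteq\mathcal L+\epsilon_R\mathbb B$. The mean value theorem gives, eventually,

$$\psi_k(x')-\psi_k(x)\le\sigma_{\mathcal L}(x'-x)+2\epsilon_R\|x'-x\|.$$

This inequality passes to $\psi$. Hence $\overline\partial\varphi(\bar x)\subseteq\operatorname{co}\mathcal L+3\epsilon_R\mathbb B$, and we let $R\to\infty$.

**Claim 3:** Item b) holds.

Suppose that $g$ is the regular function. Let $x^*\in J$, and choose $x_R^*\in J_R$ within $\epsilon_R$ of it. Since $\psi$ is Lipschitz, its difference quotients converge uniformly over unit directions. Proposition 3 b) then shows that

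$$x\mapsto\psi(x)-\langle x_R^*,x\rangle-\epsilon_R\|x-\bar x\|$$

has a strict local maximum at $\bar x$. By uniform convergence, the same expression with $\psi_k$ has local maximizers $x_k\to\bar x$. Fermat's rule yields

$$\operatorname{dist}(x^*,\overline\partial\varphi(\bar x))\le3\epsilon_R,\qquad\operatorname{dist}(x^*,\overline\partial\varphi_k(x_k))\le3\epsilon_R\quad\text{for large }k.$$

As $R$ is arbitrary, $x^*\in\overline\partial\varphi(\bar x)$, and the distance from $(\bar x,x^*)$ to the graph of $\overline\partial\varphi_k$ tends to zero. With a) and the alignment assertion of Proposition 3, this proves b). If $-g$ is the regular function, reverse the sign of the penalty and use local minima. □

**Corollary 5.** *In [8, Theorem 12], the integral formula of [8, Definition 5] follows from the other hypotheses, and so do all the conclusions of Theorem 4.*

*Proof.* By Dini's theorem, $g_k\to g$ uniformly on compact sets. Near each $(\bar x,z)$, the $g_k$ are uniformly Lipschitz: in $x$ by the growth condition, and in $z$ by convexity and uniform boundedness. Their consistency then gives admissibility. So Proposition 2 b) and Theorem 4 b) apply.

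Let $L$ be the nonsingular matrix of the spherical radial decomposition, and parametrize $\Sigma$ by $z=\rho Lv$. Then $\langle\nu,z\rangle d\mathcal H=|\det L|\rho^mdv$. For aligned subgradients this gives

$$f(z)\frac{x^*}{\|z^*\|}\,d\mathcal H=|\det L|\,\rho^{m-1}f(\rho Lv)\frac{x^*}{\langle z^*,Lv\rangle}\,dv.$$

Thus (5) is formula (26) of [8]. □

## 4 On the necessity of the conditions

### 4.1 Inserting affine pieces

To realize a prescribed element of $J$, we make $g$ affine near small discs tangent to $\Sigma$. The classical device of a logarithmic cutoff keeps the subgradients under control.

**Lemma 6.** *Let $g(w_0)=0$, $\epsilon\in(0,1/2)$ and $w^*\in\overline\partial g(w_0)+\frac\epsilon4\mathbb B$. Let $T$ be a subspace orthogonal to $w^*$ such that $g(w_0+u)=o(\|u\|)$ for $u\in T$. For every small $r>0$, there is a locally Lipschitz function $\tilde g$ such that:*

*a) $\tilde g=g$ outside a compact subset of the interior of $\mathbb B_r(w_0)$;*

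*b) $\tilde g=\ell:=\langle w^*,\cdot-w_0\rangle$ on a neighbourhood of $w_0+(T\cap(1-\epsilon)r\mathbb B)$;*

*c) $|\tilde g-g|\le\epsilon$, and $\overline\partial\tilde g(w)\subseteq\overline\partial g(w_0)+\epsilon\mathbb B$ on $\mathbb B_r(w_0)$.*

*Proof.* Let $\Lambda\ge1$ be a Lipschitz constant of $g$ and $\ell$ near $w_0$, and put $\tau=\epsilon/(8\Lambda)$. Choose a smooth $\chi_1:T\to[0,1]$ that equals $1$ near $T\cap(1-\epsilon)\mathbb B$ and is supported in $(1-\epsilon/2)\mathbb B$. Decompose $u=u_T+u_\perp$ along $T$ and $T^\perp$, and set

$$\chi(u)=\chi_1(u_T)\min\{1,\tau\log_+(s_1/\|u_\perp\|)\}.$$

For small $s_1>0$, this Lipschitz function is supported in the open unit ball. Almost everywhere, $\|u_\perp\|\,\|\nabla\chi(u)\|\le s_1\|\nabla\chi_1\|_\infty+\tau\le2\tau$.

Put $\chi_r(w)=\chi((w-w_0)/r)$ and $\tilde g=g+\chi_r(\ell-g)$. Items a) and b) hold. On $\mathbb B_r(w_0)$,

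$$|\ell-g|(w)\le2\Lambda\|(w-w_0)_\perp\|+o(r).$$

Consequently $|\tilde g-g|=O(r)$ and, almost everywhere,

$$\|\nabla\tilde g-(1-\chi_r)\nabla g-\chi_rw^*\|\le4\Lambda\tau+o(1)=\epsilon/2+o(1).$$

Convexity and upper semicontinuity of $\overline\partial g$, with the gradient formula, give c). □

### 4.2 The exact criterion

**Theorem 7.** *Suppose that the constant sequence $g_k=g$ is tight.*

*a) Let (Q) and (I) hold. For every $x^*\in J$ and $\epsilon>0$, some admissible tight sequence satisfies $\overline\partial\varphi_k(\bar x)\subseteq x^*+\epsilon\mathbb B$ for all large $k$. Hence $J$ is the closure of the union of the sets $\mathcal L$ over all admissible tight sequences. In particular, $(\varphi_k)$ is subgradient consistent at $\bar x$ for every such sequence if and only if*

$$\overline\partial\varphi(\bar x)=J.$$

*b) If (Q) fails at some $z_0\in\Sigma$ with $f(z_0)>0$, there is an admissible tight sequence for which every $\varphi_k$ is discontinuous at $\bar x$.*

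*Proof.* In both parts, $g_k$ ($k\ge3$) is obtained by applying Lemma 6 with parameter $1/k$ on finitely many disjoint closed balls. Their radii are at most $1/k$, and their centres lie in a fixed compact subset of $\{\bar x\}\times\Sigma$. Any such sequence is admissible, by Lemma 6 c) and upper semicontinuity. It is tight because $g_k=g$ outside a fixed bounded set.

For a), write $x^*=\int_\Sigma fa\,d\mathcal H$ with a measurable selection $a$ of $A$. Fix a large $R$ and put $K=\Sigma\cap(R+1)\mathbb B$.

At almost every $z_0\in K$, the hypersurface $\Sigma$ has a tangent plane and density one, and $z_0$ is a Lebesgue point of $(a,\nu)$; see [11]. Choose $w^*\in\overline\partial g(\bar x,z_0)$ producing $a(z_0)$ in (1). Lemma 6 applies at $(\bar x,z_0)$ with $T=\{0\}\times\nu(z_0)^\perp$. For fixed $k$ and all small $r$, we also have

$$|\langle z-z_0,\nu(z_0)\rangle|\le r/k^2\quad\text{on }\Sigma\cap\mathbb B_r(z_0),\tag{6}$$

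and the set

$$G(z_0,r):=\{z\in\Sigma\cap\mathbb B_{(1-2/k)r}(z_0):\|a(z)-a(z_0)\|+\|\nu(z)-\nu(z_0)\|\le1/k\}$$

has measure at least $(1-2m/k)\,\mathcal H(\Sigma\cap\mathbb B_r(z_0))$.

Vitali's covering theorem for Radon measures [11] provides finitely many disjoint such balls $\mathbb B_{r_i}(z_i)$, with $r_i\le1/k$, covering $K$ up to measure $1/k$. We define $g_k$ by modifying $g$ on the balls $\mathbb B_{r_i}(\bar x,z_i)$. The set $G_k=\bigcup_iG(z_i,r_i)$ satisfies $\mathcal H(K\setminus G_k)\to0$.

**Claim 1:** The sets $\overline\partial\varphi_k[1-\kappa_R](\bar x)$ shrink to the point $\int_\Sigma(1-\kappa_R)fa\,d\mathcal H$.

As in Proposition 3, it suffices to treat a weight $\alpha$ supported in a chart and in $(R+1)\mathbb B$. Let $k$ be large and $z(y)\in G(z_i,r_i)\cap\operatorname{supp}\alpha$. The ball $\mathbb B_{r_i}(z_i)$ then lies in the chart, so $\langle\nu(z_i),e\rangle\ge c$.

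By (6), the line $z(y)+\mathbb Re$ meets $z_i+\nu(z_i)^\perp$ at a point $\hat z$ with $\|\hat z-z(y)\|\le Cr_i/k^2\le r_i/k$. By Lemma 6 b), $g_k$ vanishes at $(\bar x,\hat z)$ and is affine nearby. Thus $h_k$ is affine near $(\bar x,y)$, with

$$\nabla_xh_k(\bar x,y)=\frac{a(z_i)}{\langle\nu(z_i),e\rangle}=\frac{a(z(y))}{\langle\nu(z(y)),e\rangle}+O(1/k).$$

Subdifferentiation under the integral sign in (3) [9, Theorem 2.7.2] gives

$$\overline\partial\varphi_k[\alpha](\bar x)\subseteq\int_Y(\alpha f)(y,h_k(\bar x,y))\,\overline\partial_xh_k(\bar x,y)\,dy.$$

The first factor converges uniformly to $(\alpha f)(z(y))$, and the second is uniformly bounded. The claim follows from $\mathcal H(K\setminus G_k)\to0$ and (2).

**Claim 2:** Item a) holds.

We have $\varphi_k[\kappa_R]=\varphi_k[\kappa_R-\kappa_{R+2}]+\varphi[\kappa_{R+2}]$. By Proposition 3 a), its subgradients at $\bar x$ have norm at most $\epsilon_R+\epsilon_{R+2}+o(1)$. Claim 1 therefore gives

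$$\overline\partial\varphi_k(\bar x)\subseteq x^*+(2\epsilon_R+\epsilon_{R+2}+o(1))\mathbb B.$$

Taking $R$ large proves the first assertion. The others follow from Theorem 4 a).

**Claim 3:** Item b) holds.

Let $(x^*,0)\in\overline\partial g(\bar x,z_0)$, and choose $x_k^*\ne0$ within $1/(4k)$ of $x^*$. Apply Lemma 6 with $T=\{0\}$ and $w^*=(x_k^*,0)$. Then $g_k(x,z)=\langle x_k^*,x-\bar x\rangle$ for $x$ near $\bar x$ and $z$ in a ball $Z_k$ around $z_0$. By Fatou's lemma, $x\mapsto\mathbb P(g_k(x,\xi)\le0,\ \xi\notin Z_k)$ is upper semicontinuous. Hence

$$\limsup_{s\downarrow0}\varphi_k(\bar x+sx_k^*)\le\varphi_k(\bar x)-\mathbb P(\xi\in Z_k)<\varphi_k(\bar x).\qquad\square$$

The sequences just constructed need not be monotone or convex in $z$. Without regularity, however, consistency can also fail for sequences with both properties, even when $\varphi$ is smooth.

**Example 1.** Let $n=m=1$ and $\bar x=0$. Let $\xi$ be standard Gaussian with distribution function $\Phi$, and let $g(x,z)=\big|z-|x|\big|-1$. By symmetry, $\varphi(x)=\Phi(x+1)-\Phi(x-1)$, so $\overline\partial\varphi(0)=\{0\}$. On the other hand, $J=[-2f(1),2f(1)]$. Put $\tau_k=4^{-k}$, $s_k^\pm(x)=\sqrt{(x\pm\tau_k)^2+\tau_k^2}$ and

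$$g_k(x,z)=\max\{z-s_k^+(x),\ s_k^-(x)-z\}-1-6\tau_k.$$

Since $4\tau_k\le g-g_k\le8\tau_k$, we have $g_k\nearrow g$. The sequence is admissible and satisfies Proposition 2 b) with $\eta=1$. Nevertheless, $\varphi_k'(0)\to\sqrt2f(1)\ne0$.

## 5 The framework at work: rates for random cutting planes

### 5.1 Setting and radial estimates

Let $X\subset\mathbb R^n$ be a closed ball of positive radius and put $\Sigma(x)=\{z:g(x,z)=0\}$. In this section we assume the following.

- **(R1)** The function $g$ is $C^3$, with positive definite Hessian everywhere. For $x\in X$, $g(x,0)<0$ and $\{z:g(x,z)\le0\}$ is bounded.
- **(R2)** The density $f$ is positive and $C^1$, and $f(z)=O(\|z\|^{-m-1})$ at infinity.
- **(R3)** The points $W_1,W_2,\ldots\in\mathbb R^d$ are independent, with a common density $q$ of bounded support $S$. This density is positive and $C^1$ near $\{(x,z):x\in X,\ z\in\Sigma(x)\}$.

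These assumptions persist on a slightly larger ball $X'$, on which all estimates below are uniform. As in [8, Section 5.1], we take

$$g_k=\max_{i\le k}\ell_{W_i},\qquad\ell_w=g(w)+\langle\nabla g(w),\cdot-w\rangle.$$

The symbols $\mathbf P$ and $\mathbf E$ refer to the sample, and $\operatorname{Var}F=\mathbf E\|F-\mathbf EF\|^2$. We put $\delta=k^{-1/d}$.

Let $\theta(r,v)=r^{m-1}f(rv)$ and $\Theta(r,v)=\int_0^r\theta(s,v)\,ds$; we often omit $v$. Define the $C^3$ function $\rho(x,v)>0$ by $g(x,\rho v)=0$, and set $w^0=w^0(x,v)=(x,\rho v)$. With $b_w=\langle\nabla_zg(w),v\rangle$, the radial function of the cut at $w$ is

$$\rho_w(x,v)=-\ell_w(x,0)/b_w\ \text{ if }b_w>0,\qquad\rho_w=\infty\ \text{ otherwise}.$$

Still suppressing $(x,v)$, define

$$\Delta(w)=\rho_w-\rho,\quad\Psi(w)=\nabla_x[\Theta(\rho_w)],\quad\Delta_k=\min_{i\le k}\Delta(W_i),\quad N_k=\min_{i\le k}\|W_i-w^0\|.$$

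The *active point* $P_k$ is the first $W_i$ attaining $\Delta_k$. Then

$$\varphi_k(x)=\int\Theta(\rho+\Delta_k)\,dv,\qquad\nabla\varphi(x)=\int\Psi(w^0)\,dv,$$

and we put $F_k(x):=\int\Psi(P_k)\,dv$.

**Lemma 8.** *Under (R1)–(R3), there are $r_0>0$ and $C_0\ge1$ with the following properties.*

*a) For $w\in S$ and $t=\|w-w^0\|$,*

$$\Delta(w)\ge ct^2,\qquad\|\Psi(w)-\Psi(w^0)\|\le Ct,\qquad\Theta(\rho_w)-\Theta(\rho)\le Ct^2.$$

*If $t\le r_0$, then also $b_w\ge c$ and $\Delta(w)\le Ct^2$.*

*b) We have $\|P_k-w^0\|\le C_0N_k$. For $s>0$, $\mathbf P(\|W_1-w^0\|\le s)\le Cs^d$ and $\mathbf P(N_k\ge s)\le e^{-cks^d}$. In particular, $\mathbf EN_k^j=O(\delta^j)$ for each $j\ge1$.*

*c) The function $\varphi_k$ is Lipschitz on $X'$ with a deterministic constant, and $\nabla\varphi_k=F_k$ wherever the gradient exists. At a given $x$, it exists almost surely.*

*Proof.* We have $\ell_w(x,0)\le g(x,0)\le-c$. Hence $\Psi(w)$, which is either zero or $\rho_w\theta(\rho_w)\nabla_xg(w)/\ell_w(x,0)$, is bounded by (R2). So is $\Theta$. Convexity gives $b_{w^0}\ge c$. If $b_w>0$, then

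$$\Delta(w)=\big(g(w^0)-\ell_w(w^0)\big)/b_w,\tag{7}$$

and the numerator lies between $ct^2$ and $Ct^2$. This proves the lower bound in a), and the other bounds for $t\le r_0$. For $t>r_0$ they follow from boundedness.

If $N_k\le r_0$, comparison with the nearest sample gives $c\|P_k-w^0\|^2\le CN_k^2$. Otherwise we use the boundedness of $S$. The probability bounds follow from (R3).

The boundedness of $\Psi$ gives the Lipschitz constant. Moreover,

$$\varphi_k(x')\le\int\Theta\big(\rho_{P_k(x,v)}(x',v)\big)\,dv,\tag{8}$$

with equality at $x'=x$, where the right side has gradient $F_k(x)$. This identifies $\nabla\varphi_k$.

For fixed $w'$, the function $w\mapsto\ell_w(w')$ has gradient $\nabla^2g(w)(w'-w)$, which is nonzero for $w\ne w'$. Its zero set is therefore null, and the law of $\Delta(W_1)$ has no finite atom. So for fixed $x$, almost surely and for almost every $v$, the minimum $\Delta_k$ is attained only once or all $b_{W_i}\le0$. In both cases the integrand of $\varphi_k$ is differentiable at $x$, and dominated convergence applies. □

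### 5.2 Bias and fluctuations of the gradients

Expected volumes of random circumscribed polytopes are studied in [12, 13], and the expansion of $\mathbf E\varphi_k$ below is of the same kind. Our use of the Efron–Stein inequality and of martingale concentration follows the work of Reitzner [14] and Vu [15] on random polytopes. Here these methods are applied to the derivative of the measure of a section. With $\omega_d$ the volume of the unit ball of $\mathbb R^d$, define

$$B(x):=\frac{\Gamma(1+2/d)}{2\,\omega_d^{2/d}}\int_{\Sigma(x)}\frac{f(z)\,\big(\det\nabla^2g(x,z)\big)^{1/d}}{q(x,z)^{2/d}\,\|\nabla_zg(x,z)\|}\,d\mathcal H(z)>0.$$

**Theorem 9.** *Under (R1)–(R3), $B$ is $C^1$ and the following hold with $\delta=k^{-1/(n+m)}$.*

*a) Uniformly on $X$,*

$$\mathbf E\varphi_k=\varphi+\delta^2B+o(\delta^2),\qquad\mathbf E\nabla\varphi_k=\nabla\varphi+\delta^2\nabla B+o(\delta^2).$$

*b) For large $k$, $\ \sup_{x\in X}\operatorname{Var}\nabla\varphi_k(x)\le C\delta^{m+1}$ and $\int_X\operatorname{Var}\nabla\varphi_k(x)\,dx\ge c\,\delta^{m+1}$.*

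*c) Almost surely,*

$$\sup_{x\in X}\big\|\overline\partial\varphi_k(x)-\nabla\varphi(x)-\delta^2\nabla B(x)\big\|=o(\delta^2)+O\big(\delta^{(m+1)/2}(\log k)^{3/2}\big).$$

*Consequently, $\big(\mathbf E\int_X\|\nabla\varphi_k-\nabla\varphi\|^2dx\big)^{1/2}=O(\delta^{\min\{2,(m+1)/2\}})$. This order is exact if $m\le3$ or if $B$ is not constant on $X$.*

*Proof.* The last assertion follows from a) and b) by the bias-variance decomposition. We prove the rest in four claims.

**Claim 1:** Item a) holds.

Write $w=w^0+t\omega$ with $\|\omega\|=1$. By (7), for small $t$ we have $\Delta(w)=t^2\gamma(x,v,\omega,t)^2$, where

$$\gamma^2=\frac1{b_w}\int_0^1\lambda\,\langle\omega,\nabla^2g(w^0+\lambda t\omega)\omega\rangle\,d\lambda$$

is positive and $C^1$. Fix a small $s_0>0$. For $s\le s_0$, Lemma 8 a) confines $\{w\in S:\Delta(w)\le s\}$ to a ball on which $t\gamma$ has positive derivative in $t$. This set is therefore $\{t\le\sqrt s\,\beta\}$, where $\beta$ solves $\beta\,\gamma(x,v,\omega,\sqrt s\beta)=1$. By the implicit function theorem, $\beta$ is a $C^1$ function of $(x,v,\omega,\sqrt s)$.

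Integrating $q$ in polar coordinates gives

$$\mathbf P(\Delta(W_1)\le s)=s^{d/2}M(x,v,\sqrt s),$$

with $M$ positive and $C^1$. The limiting shape is the ellipsoid $\langle u,\nabla^2g(w^0)u\rangle\le2b_{w^0}$, so

$$M(x,v,0)=q(w^0)\,\omega_d\,(2b_{w^0})^{d/2}\big(\det\nabla^2g(w^0)\big)^{-1/2}.$$

Now split

$$\varphi_k-\varphi=\int\big[\Theta(\rho+\min\{\Delta_k,s_0\})-\Theta(\rho)\big]dv+\int\big[\Theta(\rho+\Delta_k)-\Theta(\rho+s_0)\big]_+dv.$$

The second integrand is bounded, uniformly Lipschitz in $x$, and almost surely differentiable at a given $x$. It vanishes near $x$ unless $\Delta_k\ge s_0$, an event of probability $O(e^{-ck})$. Its expectation and the gradient of that expectation are thus $O(e^{-ck})$.

After rescaling $s$ by $\delta^2$, the expectation of the first term is

$$\delta^2\int\int_0^{s_0/\delta^2}\theta(\rho+\delta^2s)\Big(1-\frac{s^{d/2}M(x,v,\delta\sqrt s)}k\Big)^kds\,dv.$$

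The integrand and its $x$-gradient are bounded by $C(1+s^{d/2})e^{-cs^{d/2}}$. Uniformly for bounded $s$, they converge to $\theta(\rho)e^{-s^{d/2}M(x,v,0)}$ and its $x$-gradient. The double integral therefore converges in $C^1$ to

$$\Gamma(1+2/d)\int\theta(\rho)\,M(x,v,0)^{-2/d}\,dv.$$

This equals $B(x)$, because $\rho^{m-1}dv/b_{w^0}=d\mathcal H/\|\nabla_zg\|$.

**Claim 2:** The upper bound in b) holds.

Fix $x$. Write $N(v)=N_{k-1}(x,v)$, and let $E_v$ be the event $\|W_k-w^0(x,v)\|\le C_0N(v)$. By Lemma 8, adding $W_k$ changes the active point only on $E_v$, and

$$\|F_k-F_{k-1}\|\le C\int N(v)\mathbb 1_{E_v}\,dv.$$

If $E_v$ and $E_{v'}$ both occur and $N(v')\le N(v)$, then $\|v-v'\|\le CN(v)$, since $\rho$ is bounded away from zero. Squaring and using the symmetry in $(v,v')$ gives

$$\|F_k-F_{k-1}\|^2\le C\int N(v)^{m+1}\mathbb 1_{E_v}\,dv.$$

Given $W_1,\dots,W_{k-1}$, the event $E_v$ has probability at most $CN(v)^d$. Hence

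$$\mathbf E\|F_k-F_{k-1}\|\le C\delta^{d+1},\qquad\mathbf E\|F_k-F_{k-1}\|^2\le C\delta^{d+m+1}.\tag{9}$$

Almost surely, $F_k(x)$ is a symmetric function of the sample. The Efron–Stein inequality [16, Theorem 3.1] gives $\operatorname{Var}F_k\le k\,\mathbf E\|F_k-F_{k-1}\|^2\le C\delta^{m+1}$.

**Claim 3:** The lower bound in b) holds.

The expected probability removed by an additional cut at $w\in S$ is

$$H(x,w):=\int\mathbf E\big[\Theta(\rho+\Delta_{k-1})-\Theta(\rho_w)\big]_+dv.$$

As in Lemma 8 c), it is Lipschitz and differentiable in $x$, with $\nabla_xH=\mathbf EF_{k-1}-\mathbf E[F_k\mid W_k=w]$. The variables $\mathbf E[F_k\mid W_i]-\mathbf EF_k$ are the projections of $F_k-\mathbf EF_k$ onto mutually orthogonal subspaces. Bessel's inequality and (9) yield

$$\operatorname{Var}F_k(x)\ge\tfrac k2\,\mathbf E\|\nabla_xH(x,W_k)\|^2-C\delta^{d+2}.\tag{10}$$

Put $D(x,w)=\min_v\|w-w^0(x,v)\|$. Suppose first that $D(x,w)\le\delta$. On a set of directions of measure at least $c\delta^{m-1}$, we have $\|w-w^0\|\le2\delta$, and so $\Delta(w)\le C\delta^2$. For any fixed $K_1$, the event $N_{k-1}>K_1\delta$ has probability at least $(1-CK_1^d/k)^{k-1}\ge c$. If $K_1$ is large, this event implies $\Delta_{k-1}\ge\Delta(w)+\delta^2$. Since $f>0$, there is $c_1>0$ such that

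$$H(x,w)\ge c_1\delta^{m+1}\quad\text{if }D(x,w)\le\delta.$$

Suppose next that $D(x,w)\ge K\delta$ with $K\ge1$. The bracket in the definition of $H$ is at most $CN_{k-1}^2$. It is positive only if $w$ becomes active, which requires $\|w-w^0\|\le C_0N_{k-1}$. By the Cauchy–Schwarz inequality and Lemma 8 b), the integrand is at most $C\delta^2e^{-c\|w-w^0\|/\delta}$. If $v_0$ attains $D(x,w)$, then $\|w-w^0(x,v)\|\ge\max\{K\delta,c\|v-v_0\|\}$. Integrating gives $H\le Ce^{-cK}\delta^{m+1}$. We fix $K$ so that

$$H(x,w)\le\tfrac12c_1\delta^{m+1}\quad\text{if }D(x,w)\ge K\delta.$$

Consider the points $w=(x_w,z_w)$ with $D(x_w,w)\le\delta/2$ and with $x_w$ in the ball concentric with $X$ of half its radius. They form a set of probability at least $c\delta$. The function $D(\cdot,w)$ is uniformly Lipschitz, and $D(x,w)\ge\|x-x_w\|$.

Fix a unit vector $u\in\mathbb R^n$ and a small $c_2\in(0,1)$. By the two bounds above, $H(\cdot,w)$ drops by at least $c_1\delta^{m+1}/2$ along every segment $[x,x+(K+1)\delta u]$ with $\|x-x_w\|\le c_2\delta$. Apply the Cauchy–Schwarz inequality on the segments with $x-x_w\perp u$, and integrate over them:

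$$\int_X\|\nabla_xH(x,w)\|^2dx\ge c\,\delta^{n-1}\,\frac{\delta^{2m+2}}{\delta}=c\,\delta^{d+m}.$$

Integrating (10) over $X$ gives the lower bound $c\delta^{m+1}-C\delta^{d+2}$, which proves the claim.

**Claim 4:** Item c) holds.

Let $r=K_2\delta(\log k)^{1/d}$, and let $\mathcal G_k$ be the event that $N_k(x,v)\le r/C_0$ for all $(x,v)\in X'\times\mathbb S^{m-1}$. Cover the points $w^0(x,v)$ by $O(k)$ balls of radius $r/(2C_0)$ centred at such points. By Lemma 8 b), $\mathbf P(\mathcal G_k^c)=O(k^{-2})$ if $K_2$ is large. Define

$$\tilde F_k(x)=\nabla\varphi(x)+\int\big(\Psi(P_k)-\Psi(w^0)\big)\mathbb 1_{\{\|P_k-w^0\|\le r\}}\,dv.$$

On $\mathcal G_k$ we have $\tilde F_k=F_k$. In particular, $\mathbf E\tilde F_k-\mathbf EF_k=O(k^{-2})$.

Replace $W_i$ by another point $W_i'$ of $S$. If both are farther than $C_0r$ from $w^0(x,v)$, the integrand at $v$ does not change. Indeed, if it is nonzero in either configuration, some other sample lies within $r$ of $w^0$. By Lemma 8 b), index $i$ is then active in neither configuration. Thus $\tilde F_k(x)$ changes by at most

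$$Cr^m\big(\mathbb 1_{\mathcal T}(W_i)+\mathbb 1_{\mathcal T}(W_i')\big),\qquad\mathcal T=\{w:D(x,w)\le C_0r\}.$$

The tube $\mathcal T$ has probability at most $Cr^{n+1}$. So the Doob martingale of each coordinate of $\tilde F_k(x)$ has increments bounded by $b_*=Cr^m$. Its conditional variances sum to at most $v_*=Ckr^{2m+n+1}\le Cr^{m+1}\log k$.

Freedman's inequality [17] bounds the probability of a deviation $\lambda$ by $2\exp(-\lambda^2/(2v_*+2b_*\lambda))$. For $\lambda=K_3r^{(m+1)/2}\log k$ with $K_3$ large, this is $O(k^{-2n-2})$.

Put $\tau=k^{-2}$ and $\bar F_k=\nabla\varphi+\delta^2\nabla B$, and take a $\tau$-net of $X'$ with $O(k^{2n})$ points. We apply the Borel–Cantelli lemma and Claim 1, noting that $m+1\le d$. Almost surely, for large $k$, the event $\mathcal G_k$ occurs and $\|F_k-\bar F_k\|$ obeys the bound in c) on the net.

It remains to pass from the net to all points. On $\mathcal G_k$, every active point is within $r_0$ of $w^0$, so the right side of (8) has uniformly bounded Hessian near $x$. Adding (8) to its counterpart with $x$ and $x'$ exchanged gives

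$$\langle F_k(x')-F_k(x),x'-x\rangle\le C\|x'-x\|^2\quad\text{for }\|x'-x\|\le3\tau.$$

Let $x$ lie in a fixed ball strictly between $X$ and $X'$, and suppose that $u=\bar F_k(x)-F_k(x)\ne0$. Choose a net point $x'$ within $\tau$ of $x+2\tau u/\|u\|$. Then

$$\tau\|u\|\le\langle u,x'-x\rangle\le3\tau\|\bar F_k(x)-F_k(x')\|+C\tau^2.$$

We have $\tau=o(\delta^2)$. Also $\bar F_k(x)-\bar F_k(x')=o(\delta^2)$ uniformly, because $\nabla\varphi$ is Lipschitz and $\nabla B$ is uniformly continuous. Hence $\|F_k-\bar F_k\|$ obeys the bound in c) on a neighbourhood of $X$. Lemma 8 c) and the gradient formula complete the proof. □

**Remark 1.** At a point $w^0$ of the zero set, the gradient of each cut differs from $\nabla g(w^0)$ by at least $cN_k$. The mean error of $\nabla g_k$ is thus at least of order $\delta$. Theorem 9 shows that these errors partly cancel along $\Sigma(x)$ as soon as $m\ge2$. The quadratic constraint of [8, Example 1] has $n=m=2$. Under (R1)–(R3), the rates are then $k^{-1/2}$ for the values and $k^{-3/8}$ for the gradients of $\varphi_k$, against at best $k^{-1/4}$ for the gradients of $g_k$.
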